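# PEACE: Using Exits after Stage 1 for Regression on a Right-Censored Covariate when the Exit Hazard Is Additive in the Outcome and the Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning a trial in early Huntington disease requires the slope of an outcome on time to Stage 1, a covariate that is right-censored by study exit. Current estimators let exit depend on the outcome or on the unobserved covariate, but not on both. We allow both. We assume that the exit hazard is the sum of an unknown outcome-driven part and an unknown covariate-driven part, and that exits are still recorded after Stage 1. If Stage 1 can occur arbitrarily early and the outcome densities are positive, these later exits identify the outcome model nonparametrically over the follow-up period. Without them, even a logistic slope is not identified.

For canonical generalized linear models with discrete baseline covariates, light-tailed outcomes and polynomially bounded hazards, we give an explicit estimator with no nuisance models and no tuning parameters. It estimates the canonical slope at rate $n^{-1/2}$, and a refinement is semiparametrically efficient under boundedness and positivity conditions. Normal outcomes behave differently. When onsets and exits both occur at positive rates at study entry, and under further regularity conditions, nonzero slopes have local minimax rate $(\log n/n)^{1/2}$. We find the exact constant and an estimator that attains it.

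## 1 Introduction

A trial that aims to delay Huntington disease needs an endpoint that is already changing before Stage 1, the first stage with detectable brain atrophy. Candidate endpoints are compared by regressing each outcome $Y$ on time to Stage 1, $X$, and baseline covariates $Z$. A participant who leaves at time $C<X$ contributes only a lower bound on $X$. The slope that an analyst reports therefore depends on what the analyst assumes about why people leave.

Three assumptions are in use. Lee et al. (2026) take exit to be unrelated to both variables, $C\perp(X,Y)\mid Z$. Vazquez et al. (2024) and Zhang et al. (2025) argue that people close to onset leave sooner, and assume $C\perp Y\mid X,Z$. Han et al. (2026) argue that people with poor outcomes leave sooner, and assume $C\perp X\mid Y,Z$. Their estimator, SPYCE, is doubly robust within that assumption.

The choice matters. Complete case analysis is valid under the second assumption and generally biased under the third. In the PREDICT-HD analysis of Han et al., it gives a high-risk caudate slope of $-0.169$, against $-1.882$ for nonparametric SPYCE. Yet both arguments about exit are convincing, and if both are right, none of the three assumptions holds.

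All of this work reduces the two times to $W=\min(X,C)$ and $\Delta=I(X\le C)$. But reaching Stage 1 does not end follow-up. The stage is read from brain scans, by criteria published years after PREDICT-HD was run (Tabrizi et al., 2022). A participant who reaches Stage 1 and leaves later reveals $X$, $Y$ and $C$ together.

We use these later exits in a model that allows both reasons for leaving:
$$\text{exit hazard at time }t=a(t,X,Z)+b(t,Y,Z).$$
The functions $a$ and $b$ are unknown. The assumption of Han et al. is the case $a=0$, and that of Zhang et al. is the case $b=0$. We prove four results, the last three for discrete $Z$.

1. If Stage 1 can occur arbitrarily early and the outcome densities are positive, the outcome model is nonparametrically identified over follow-up. The later exits cannot be dispensed with (Proposition 1).
2. For canonical generalized linear models, the Post-Event Attrition-Corrected Estimator (PEACE) is consistent under moment, growth and support conditions. It needs no working model, no smoothness, and no common support for $X$ and $C$ (Theorem 1).
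3. Under boundedness and positivity conditions, comparisons between pairs of participants carry all the information about the canonical slope and yield an efficient estimator (Theorem 2).
4. For normal outcomes with nonzero slopes and positive initial rates of onset and exit, root-$n$ estimation is impossible in the local minimax sense. Under regularity conditions the optimal rate is $(\log n/n)^{1/2}$, and a weighted PEACE attains the exact constant (Theorem 3).

Several ingredients have earlier sources. The pairwise conditional likelihood is due to Kalbfleisch (1978) and Liang and Qin (2000), and comparable pairs are standard under truncation (Tsai, 1990). The closest earlier method is that of Chan (2013), who combined them to estimate an odds ratio parameter under nonignorable missingness and truncation. Our first step adapts that method.

That step does not give a normal slope or any intercept, which require undoing the selection. Our correction uses the covariance identity of Price (1970), and resembles the linear increments approach to dropout of Diggle et al. (2007). The observation scheme is that of semi-competing risks (Fine et al., 2001). Our integrability condition for the root-$n$ rate parallels that of Woodroofe (1985). Efficiency at rate $(\log n/n)^{1/2}$, proved with perturbations spread over many scales, appears in Wicksell's problem (Gili et al., 2024).

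## 2 PEACE: An Estimator without Nuisance Models

### 2.1 Model Framework and Identifiability

Follow-up is stopped at a fixed time $\tau$, so $0\le C\le\tau$. The covariate $X\ge0$ may exceed $\tau$. We observe $n$ independent copies of $O=(Y,C,W,\Delta,Z)$. For $t,x\le\tau$, assume
$$
P(C\ge t\mid x,y,z)=\exp\Big\{-\int_0^t\lambda(s\mid x,y,z)\,ds\Big\},\qquad \lambda(t\mid x,y,z)=a(t,x,z)+b(t,y,z)\ge0, \tag{1}
$$
with $a$ and $b$ integrable in $t$. This holds if $C$ is the earlier of two conditionally independent times, one with a hazard driven by $(X,Z)$ and the other with a hazard driven by $(Y,Z)$. The function $a$ may jump at Stage 1. Unless stated otherwise, nothing is assumed about participants with $X>\tau$.

**Proposition 1 (Identifiability).**

*(i) Assume (1), with $Z$ arbitrary. Suppose that $P(X\le t\mid Z)>0$ for every $t>0$, and that $Y$ given $(x,z)$ has a positive density $f(y\mid x,z)$ with respect to a σ-finite measure $\nu_z$. Then the law of $O$ determines the law of $Y$ given $(x,z)$ for almost every $(x,z)$ with $x\le\tau$.*

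*(ii) The law of $(Y,W,\Delta,Z)$ does not. Two logistic models satisfying the assumptions of (i), with slopes 1 and 2, give it the same law, and the first has $a=0$.*

Section A.1 contains the proof. By (ii), the reduced data can agree exactly with purely outcome-dependent censoring while the slope implied by that assumption is half the true one.

### 2.2 Building Blocks of PEACE

For estimation we use the outcome model
$$
P(Y\in dy\mid x,z)\propto e^{\theta_zxy}\mu_z(dy),\qquad x\le\tau . \tag{2}
$$
Here $\theta_z$ is the canonical slope and $\mu_z$ is the unknown law of the outcome at $x=0$ (Luo and Tsai, 2012). For logistic and Poisson regression, $\theta_z$ is the usual slope. Model (2) also contains
$$
Y\mid x,z\sim\text{Normal}(\alpha_z+\beta_zx,\sigma^2),\qquad \theta_z=\beta_z/\sigma^2, \tag{3}
$$
which Han et al. fit to PREDICT-HD with binary $Z$.

Write $G_z(t)=P(X\le t,Z=z)$ and $\mu(h)=\int h\,d\mu$. From here on we assume (1), (2) and the following.

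- **(C1)** $Z$ takes finitely many values $1,\dots,\bar z$.
- **(C2)** For some $K$, $|a|\le K$ and $|b(t,y,z)|\le K(1+|y|)^K$.
- **(C3)** Each $\mu_z$ is nondegenerate, and $\mu_z(e^{q|y|})<\infty$ for every $q$.
- **(C4)** $G_z(t)>0$ for every $t>0$, and $X$ is nondegenerate given $\{X\le\tau,Z=z\}$.

Fix a stratum $z$ and drop it from the notation. The observable indicator
$$R(t)=I(Z=z,\ X\le t\le C)$$
marks participants who have reached Stage 1 and are still enrolled. We call them the *risk set*. Put
$$
w=e^{-\theta XY},\qquad Q_t\varphi=\frac{E\{wR(t)\varphi(X,Y)\}}{E\{wR(t)\}},\qquad A_t(x)=e^{-\int_0^ta(s,x)ds},\qquad B_t(y)=e^{-\int_0^tb(s,y)ds}.
$$
For two participants, put
$$d_{ij}=(X_i-X_j)(Y_i-Y_j),\qquad I_{ij}=I(Z_i=Z_j=z,\ X_i\vee X_j\le C_i\wedge C_j).$$

**Proposition 2 (Structure of the Risk Set).**

*(i) Under $Q_t$, $X$ and $Y$ are independent, and $Y$ has law proportional to $B_t(y)\mu(dy)$.*

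*(ii) $E\{I_{12}d_{12}/(1+e^{\theta d_{12}})\}=0$.*

*(iii) For every measurable $h$ of polynomial growth,*
$$\mu(h)=Q_\tau h+\int_0^\tau\operatorname{cov}_{Q_t}\{h(Y),\lambda(t\mid X,Y)\}\,dt .$$

Section A.2 contains the proof. The weight $w$ makes $X$ and $Y$ independent in the risk set, so exits driven by $X$ have no systematic effect on the weighted mean outcome. Whatever drift remains is caused by $b$, and it can be added back.

### 2.3 PEACE and Its Asymptotic Properties

PEACE has two steps in each stratum. First, $\hat\theta$ solves the monotone equation
$$\sum_{i<j}\frac{I_{ij}d_{ij}}{1+e^{\hat\theta d_{ij}}}=0 .$$
Second, define
$$p_i(t)=\frac{R_i(t)e^{-\hat\theta X_iY_i}}{\sum_jR_j(t)e^{-\hat\theta X_jY_j}},\qquad \bar h_t=\sum_ip_i(t)h(Y_i),$$
and
$$
\hat\mu(h)=\bar h_\tau+\sum_iJ_i,\qquad J_i=I(C_i<\tau)\,p_i(C_i)\{h(Y_i)-\bar h_{C_i}\}. \tag{4}
$$
Undefined quantities are set to zero throughout. Thus (4) starts from the weighted mean at the end of the study and corrects it once for each exit after Stage 1. In model (3), the slope estimator is $\hat\theta\{\hat\mu(y^2)-\hat\mu(y)^2\}$.

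The precision of (4) depends on how quickly the risk set fills. The usual situation is the following.

- **(L)** As $t\downarrow0$, $G_z(t)/t\to g_z\in(0,\infty)$. For $\mu_z$-almost every $y$, $\lambda(t\mid x,y',z)\to\lambda_0(y,z)$ as $t\downarrow0$ and $y'\to y$ with $0\le x\le t$.

**Theorem 1 (Validity without Nuisance Models).** *Assume (1), (2) and (C1)–(C4), and let $h$ be measurable with polynomial growth.*

*(i) $n^{1/2}(\hat\theta-\theta)\to_d\text{Normal}[0,4\operatorname{var}\{E(\psi\mid O_1)\}/H^2]$, where*
$$\psi=\frac{I_{12}d_{12}}{1+e^{\theta d_{12}}},\qquad H=E\Big\{\frac{I_{12}d_{12}^2e^{\theta d_{12}}}{(1+e^{\theta d_{12}})^2}\Big\}>0 .$$

*(ii) $\hat\mu(h)-\mu(h)=O_p(r_n)$, where*
$$r_n=\inf_{0<\epsilon\le\tau/2}\Big[\epsilon+\Big\{\frac1n\int_\epsilon^\tau\frac{dt}{G(t)}\Big\}^{1/2}\Big]\to0 .$$
*In particular, the rate is $n^{-1/2}$ if $\int_0^\tau dt/G(t)<\infty$.*

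*(iii) Under (L),*
$$\Big(\frac n{\log n}\Big)^{1/2}\{\hat\mu(h)-\mu(h)\}\to_d\text{Normal}\Big(0,\ \frac{\mu[\{h-\mu(h)\}^2\lambda_0]}{2g}\Big).$$
*Convergence is joint over finitely many $h$ and over strata, with independent limits across strata. The limiting variance is consistently estimated by $(n/\log n)\sum_iJ_i^2$.*

Section A.3 contains the proof. The logarithm has a simple source. At time $t$ the risk set has about $ngt$ members, so exits in $[t,t+dt]$ add variance of order $dt/(nt)$. The first such exit occurs near $t=n^{-1/2}$. Integrating from there gives a variance of order $\log n/n$.

## 3 Efficient PEACE Options

### 3.1 Bounded Outcomes

The first step of PEACE uses one comparison per pair, and Proposition 2(i) supplies many more. Enumerate the triples $(t,x_0,y_0)$ with $t/\tau\in(0,1]$, $x_0$ and $y_0$ all rational. To each attach the kernel
$$
\psi_\vartheta=R_1(t)R_2(t)\,e^{-\vartheta(X_1Y_1+X_2Y_2)}\{p(X_1)-p(X_2)\}\{q(Y_1)-q(Y_2)\}, \tag{5}
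$$
where $p(x)=I(x\le x_0)$ and $q(y)=I(y\le y_0)$. Each kernel has mean zero at $\vartheta=\theta$.

Let $\Psi_\vartheta$ stack the first $k=\lfloor\log n\rfloor$ kernels, and let $U(\vartheta)$ be its average over pairs. Let $\hat\Gamma=-U'(\hat\theta)$, and let $\hat\Omega$ be the average of $4\Psi_{\hat\theta}(O_i,O_j)\Psi_{\hat\theta}(O_i,O_l)^{\rm T}$ over distinct $i,j,l$. Define
$$
\hat\omega=(\hat\Omega+k^{-1}\mathrm{Id})^{-1}\hat\Gamma,\qquad \hat\theta_{\rm eff}=\hat\theta+\frac{\hat\omega^{\rm T}U(\hat\theta)}{\hat\omega^{\rm T}\hat\Gamma}.
$$

**Theorem 2 (Semiparametric Efficiency).** *Consider the model given by (1), (2) and (C1)–(C4), with $Y$ in a fixed bounded set. Suppose that at the true law, for some $c>0$, $P(X>\tau\mid Y,Z)\ge c$ and the exit hazard exists and lies in $[c,1/c]$ for all $x$, including $x>\tau$.*

*Let $\mathcal K$ be the closed linear span of the functions $E(\psi_\theta\mid O_1)$ from (5). The efficient score $S_{\rm eff}$ for $\theta$ is the projection of the score for $\theta$ onto $\mathcal K$. It is nonzero, and*
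$$n^{1/2}(\hat\theta_{\rm eff}-\theta)=\{E(S_{\rm eff}^2)\}^{-1}n^{-1/2}\sum_iS_{\rm eff}(O_i)+o_p(1).$$

Section A.4 contains the proof. Under these conditions a logistic slope is estimated efficiently, although $a$ and $b$ are only bounded and measurable and are never estimated.

### 3.2 Normal Outcomes

In model (3) the slope is $\theta_z\sigma^2$, so it involves $\mu_z$. We now show that the logarithm in Theorem 1 cannot be removed.

The laws $\mu_z$ form an exponential family with statistic and natural parameter
$$
u(y,z)=\{yI(z=1),\dots,yI(z=\bar z),y^2\}^{\rm T},\qquad \xi=\sigma^{-2}(\alpha_1,\dots,\alpha_{\bar z},-1/2)^{\rm T}.
$$
Let $\boldsymbol\beta$ collect the intercepts, the slopes and $\sigma^2$. It is a smooth function of $(\xi,\theta)$, and we put $D=\partial\boldsymbol\beta/\partial\xi^{\rm T}$. Define
$$
\bar u_z=\frac{\mu_z(u/\lambda_0)}{\mu_z(1/\lambda_0)},\qquad h_z^*=\frac{2g_z(u-\bar u_z)}{\lambda_0},\qquad \mathcal I=2\sum_zg_z\,\mu_z\Big\{\frac{(u-\bar u_z)^{\otimes2}}{\lambda_0}\Big\},\qquad \Sigma=D\mathcal I^{-1}D^{\rm T}. \tag{6}
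$$
When $\lambda_0$ is bounded away from zero, $\mathcal I$ is finite. It is positive definite because no nonzero combination of the entries of $u$ is constant in every stratum.

The efficient estimator applies (4) to an estimate of $h_z^*$. Set aside $n_1=\lfloor n/\log n\rfloor$ pilot observations, put $s_n=n^{-1/4}$ and $k_n=\lceil\log\log n\rceil$, and compute the following from the pilot.

- Obtain $\tilde\xi$, and the corresponding normal laws $\tilde\mu_z$, from the PEACE estimates of the stratum means and their average variance.
- Let $\tilde g_z$ be the number of observed onsets in $[0,s_n]$ in stratum $z$, divided by $n_1s_n$.
- Split $[-k_n,k_n]$ into outcome bins of width $1/k_n$. In each bin and stratum, let $\tilde\lambda_0$ be the number of exits from the risk set during $[0,s_n]$, divided by the time spent in it during $[0,s_n]$. Put $\tilde\lambda_0=1$ outside the bins.

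Substitution in (6) gives $\tilde h_z$ and $\tilde{\mathcal I}$. From the remaining observations compute $\hat\theta$ and
$$\hat\xi=\tilde\xi+\tilde{\mathcal I}^{-1}\sum_z\hat\mu_z(\tilde h_z),\qquad \hat{\boldsymbol\beta}=\boldsymbol\beta(\hat\xi,\hat\theta).$$

For a law $P$, let $\mathcal U_\eta$ be the set of laws $P'$ satisfying (1) and (3) for $x\le\tau$ such that $|\boldsymbol\beta'-\boldsymbol\beta|$, $|a'-a|$, $|b'-b|$ and $|\log dG_z'/dG_z|$ are everywhere at most $\eta$.

**Theorem 3 (Exact Local Minimax Risk).** *Let $P$ satisfy (1), (3), (C1)–(C4) and (L), with $\lambda(t\mid x,y,z)\ge c$ for $t\le c$ and some $c>0$. Put $\delta_n=(\log n/n)^{1/2}$. Let $\ell\ge0$ be a bounded continuous loss whose sublevel sets are convex and symmetric.*

*(i) We have $\delta_n^{-1}(\hat{\boldsymbol\beta}-\boldsymbol\beta)\to_d\text{Normal}(0,\Sigma)$, and*
$$\lim_{\eta\downarrow0}\limsup_n\sup_{P'\in\mathcal U_\eta}E_{P'}\ell\{\delta_n^{-1}(\hat{\boldsymbol\beta}-\boldsymbol\beta')\}=E\,\ell\{\text{Normal}(0,\Sigma)\}.$$

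*(ii) Suppose also that $X$ is bounded, every $\beta_z\ne0$, and each $G_z$ has a positive continuous density near zero. Suppose that (1), (3), (C2) and the lower bound on $\lambda$ hold for all $x$. Then for every $\eta>0$ and every estimator sequence $T_n$,*
$$\liminf_n\sup_{P'\in\mathcal U_\eta}E_{P'}\ell\{\delta_n^{-1}(T_n-\boldsymbol\beta')\}\ge E\,\ell\{\text{Normal}(0,\Sigma)\}.$$
*This remains true if $P'$ is required to satisfy (1) and (3) for all $x$.*

Section A.5 contains the proof. When $\lambda_0(y,z)=\lambda_{0z}$ is free of $y$, the optimal variance for the slope $\beta_z$ is
$$\frac{\beta_z^2}{\sum_{z'}g_{z'}/\lambda_{0z'}}\cdot\frac{\log n}{n}.$$
With one stratum, the relative variance is the initial exit rate divided by the initial onset rate, times $\log n/n$.

The lower bound applies even at laws under which censoring is completely independent. It measures the cost of not knowing in advance how exits divide between the two reasons.

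## 4 Discussion

When exits are recorded after Stage 1 and the hazard is additive, an analyst need not choose between outcome-dependent and covariate-dependent censoring, or model either one. Under the stated conditions, the canonical slope keeps its parametric rate, and the variance of a normal slope grows by a factor of order $\log n$.

Additivity is a substantive assumption. It restricts the observed law after Stage 1, but the requirement that the same $b$ acts beforehand cannot be fully checked. Each of the three earlier independence assumptions implies this requirement, although the estimators built on them use only the period before Stage 1.

The estimation results require discrete $Z$ and, as in Han et al., an exactly observed time of Stage 1. They are also first-order results. Since $\log n$ grows slowly, the variance terms of order $1/n$ omitted in Theorems 1(iii) and 3 may matter at realistic sample sizes. We have not run simulations or reanalyzed PREDICT-HD.

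## A Technical Proofs

We write $\lesssim$ for inequality up to a constant, and $M$ for a constant that may change between appearances. Three standard results are used.

**(R1)** (Hoeffding, 1948.) A U-statistic with a symmetric, centered, square-integrable kernel $\psi$ of order two equals $n^{-1}\sum_i2E(\psi\mid O_i)$ plus a centered remainder of variance at most $2E\psi^2/\{n(n-1)\}$.

**(R2)** (Andersen et al., 1993, Theorem II.5.1.) Let counting processes $N_i$ have intensities $l_i$ and no common jumps, and let $H_{ni}$ be predictable. If $\sum_i\int H_{ni}^2l_i\,dt\to_pv$ and $\sum_i\int H_{ni}^4l_i\,dt\to_p0$, then $\sum_i\int H_{ni}(dN_i-l_i\,dt)\to_d\text{Normal}(0,v)$.

**(R3)** (van der Vaart and Wellner, 1996, Theorem 3.11.5.) Suppose that the log likelihood ratio of a sample from $P_{n,\zeta}$ against $P$ is $\zeta^{\rm T}\Xi_n-\zeta^{\rm T}\mathcal J\zeta/2+o_p(1)$, where $\Xi_n\to_d\text{Normal}(0,\mathcal J)$ and $\mathcal J$ is nonsingular. Suppose that $\delta_n^{-1}(\boldsymbol\beta_{n,\zeta}-\boldsymbol\beta)\to D\zeta$. Then, for $\ell$ as in Theorem 3 and any $T_n$,
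$$\sup_{F\text{ finite}}\liminf_n\max_{\zeta\in F}E_{n,\zeta}\ell\{\delta_n^{-1}(T_n-\boldsymbol\beta_{n,\zeta})\}\ge E\,\ell\{\text{Normal}(0,D\mathcal J^{-1}D^{\rm T})\}.$$

### A.1 Proof of Proposition 1

(i) Condition on $Z$. For every $t\le\tau$, the observed law determines the measure
$$\Pi_t(dx,dy)=I(x\le t)f(y\mid x)A_t(x)B_t(y)\,G(dx)\nu(dy).$$
Suppose that a second, primed model gives the same measures. All factors are positive, so $G'$ and $G$ are equivalent on $[0,\tau]$, and we may take $\nu'=\nu$.

For rational $0<s<t$, compute $d\Pi_t/d\Pi_s$ on $\{x\le s\}$ in both models. This gives
$$\frac{A_tB_t}{A_sB_s}=\frac{A_t'B_t'}{A_s'B_s'}\qquad (G\otimes\nu)\text{-almost everywhere on }\{x\le s\}.$$
Put $\gamma_t=B_t/B_t'$. Since $G(s)>0$, the ratio $\gamma_t/\gamma_s$ is $\nu$-almost everywhere constant. Hence, for $y,y'$ outside one null set, $\gamma_t(y)/\gamma_t(y')$ takes the same value at all positive rational $t$. It is continuous in $t$ and equals 1 at $t=0$, so $\gamma_\tau$ is constant in $y$.

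Now $\Pi_\tau=\Pi_\tau'$ shows that $f'/f$ depends only on $x$. Both are densities, so they are equal.

(ii) Omit $Z$ and let $y\in\{0,1\}$ and $x>0$. Consider these two models.

| Slope | Density of $(X,Y)$ | Exit hazard |
|---|---|---|
| 1 | $\frac23e^{(y-2)x}$ | $4+y$ |
| 2 | $\frac23(1+12x)e^{(2y-6)x}$ | $2y+12/\{1+12(x-t)_+\}$ |

At $x=t+s$ with $s\ge0$, the subdensities of $(X,Y)$ on $\{C\ge t\}$ are
$$\tfrac23e^{-6t}e^{(y-2)s}\qquad\text{and}\qquad\tfrac23e^{-6t}(1+12s)e^{(2y-6)s}.$$
They agree at $s=0$, so the laws on $\{\Delta=1\}$ agree. Both integrate over $s$ to $\frac23e^{-6t}/(2-y)$, so $P(Y=y,W\ge t)$ agrees as well. These two quantities determine the law of $(Y,W,\Delta)$. ∎

### A.2 Proof of Proposition 2

On $\{R(t)=1\}$, the subprobability law of $(X,Y)$ is
$$e^{\theta xy}\cdot\frac{I(x\le t)A_t(x)G(dx)}{\int e^{\theta xy'}\mu(dy')}\cdot B_t(y)\mu(dy).$$
Multiplication by $w$ leaves a product measure, which proves (i).

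For (ii), use the same expression for each member of the pair, with $t=x_1\vee x_2$. Note that
$$x_1y_1+x_2y_2=\tfrac12d_{12}+\tfrac12(x_1+x_2)(y_1+y_2).$$
The law on $\{I_{12}=1\}$ is therefore $e^{\theta d_{12}/2}$ times a measure that is invariant under exchanging $y_1$ and $y_2$. The function $d\,e^{\theta d/2}/(1+e^{\theta d})$ is odd in $d$, so its integral against that measure vanishes.

For (iii), $b\ge-a\ge-K$ gives $B_t\le e^{K\tau}$. Thus $\mu(hB_t)$ is absolutely continuous in $t$, with derivative $-\mu(hbB_t)$. It follows that $Q_th=\mu(hB_t)/\mu(B_t)$ starts at $\mu(h)$ and has derivative $-\operatorname{cov}_{Q_t}(h,b)$. By (i), adding $a(t,X)$ to $b$ does not change this covariance. ∎

### A.3 Proof of Theorem 1

Theorem 3 needs a locally uniform version. Say that laws $P_n$ satisfying (1) and (2) *approach* $P$ if:

- $\theta_n\to\theta$;
- $\mu_n\to\mu$ in total variation, with $\sup_n\mu_n(e^{q|y|})<\infty$ for every $q$;
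- $a_n-a$, $b_n-b$ and $\log dG_n/dG$ tend to zero uniformly.

Let $h_n\to h$ $\mu$-almost everywhere, under a common polynomial envelope. We also prove that, under $P_n$, $\hat\theta-\theta_n=O_p(n^{-1/2})$ and (iii) holds for $\hat\mu(h_n)-\mu_n(h_n)$ with the same limit. All constants below are uniform along such sequences, and we suppress the index $n$.

**Step 1: the canonical slope.** Let $U_0(\vartheta)$ be the pair average of $I_{ij}d_{ij}/(1+e^{\vartheta d_{ij}})$. It is nonincreasing. Its second derivative is bounded by the average of $I_{ij}|d_{ij}|^3$. Hence, for fixed $s$,
$$n^{1/2}U_0(\theta+sn^{-1/2})=n^{1/2}U_0(\theta)-sH+o_p(1).$$
Conditions (C3) and (C4) give $H>0$. By Proposition 2(ii) and (R1), $n^{1/2}U_0(\theta)$ is tight, and it is asymptotically normal under $P$. Monotonicity gives (i), and gives $\hat\theta-\theta=O_p(n^{-1/2})$ along approaching sequences.

**Step 2: moment bounds.** By (C2) and (C3), $P(C\ge\tau\mid X=x,Z=z)$ is bounded below for $x\le\tau$. Thus $P\{R(t)=1\}\asymp G(t)$, and every exponential moment of $|Y|$ given $R(t)=1$ is bounded uniformly in $t$.

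The size $m=m(t)$ of the risk set is binomial. Given $m$, its members are independent draws from the law given $R(t)=1$. Let $F_i=e^{q(1+|Y_i|)}$, where the constant $q$ is increased as needed, and let $\bar F$ be its average over the risk set. By Jensen's inequality, powers of $\bar F$ are absorbed by increasing $q$. The inverse moments of a binomial variable give
$$
E\{\bar Fm^{-j}I(m\ge1)\}\lesssim\{nG(t)\}^{-j}\quad(j=0,1,2,3),\qquad P(m=0)\lesssim\{nG(t)\}^{-1}. \tag{A.1}
$$
Suppose the weights are computed at any $\vartheta$ with $|\vartheta-\theta|\le1$. Their average is at least $1/\bar F$, again by Jensen's inequality, so
$$p_i(t)\le F_i\bar F/m. \tag{A.2}$$

At $\vartheta=\theta$, for any $\varphi$ bounded by a fixed polynomial in $|y|$,
$$
E\Big|\sum_ip_i(t)\varphi(X_i,Y_i)-Q_t\varphi\Big|^2\lesssim\min[1,\{nG(t)\}^{-1}]. \tag{A.3}
$$
To see this, condition on $m\ge1$. The difference is the average of the centered variables $w_i(\varphi_i-Q_t\varphi)$, divided by the average weight. The numerator has fourth moment $O(m^{-2})$. By Cauchy–Schwarz, the ratio has second moment $O(1/m)$, and (A.1) gives (A.3).

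**Step 3: replacing $\hat\theta$ by $\theta$.** Use the filtration generated by all $(X_i,Y_i,Z_i)$ and the exit history. On $[0,\tau)$, the process $N_i(t)=I(Z_i=z,X_i\le C_i\le t)$ has intensity $R_i(t)\lambda_i(t)$, where $\lambda_i(t)=\lambda(t\mid X_i,Y_i)$. For fixed $\vartheta$,
$$J_i=\int H_i\,dN_i,\qquad H_i(t)=p_i(t)\{h(Y_i)-\bar h_t\},$$
and $H_i$ is predictable.

We have $\partial_\vartheta p_i=-p_i(X_iY_i-\sum_jp_jX_jY_j)$. With (A.2), this gives
$$\sup_{|\vartheta-\theta|\le1}(|H_i|+|\partial_\vartheta H_i|)\lesssim F_i\bar F/m. \tag{A.4}$$
The bound is predictable, so
$$E\sum_i\sup_\vartheta|\partial_\vartheta J_i|\lesssim\int_0^\tau E\{\bar FI(m\ge1)\}\,dt\lesssim1 .$$
The derivative of $\bar h_\tau$ is bounded in the same way. Replacing $\hat\theta$ by $\theta$ therefore changes $\bar h_\tau$, and the vector $(J_i)$ in $\ell_1$ norm, by $O_p(n^{-1/2})$. We make this replacement from now on.

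**Step 4: the rate.** By Proposition 2(iii), $\hat\mu(h)-\mu(h)=T_1+T_2+T_3$, where
$$
T_1=\bar h_\tau-Q_\tau h,\qquad T_2=\int_0^\tau\Big\{\sum_iH_i\lambda_i-\operatorname{cov}_{Q_t}(h,\lambda)\Big\}dt,\qquad T_3=\sum_i\int_0^\tau H_i\,(dN_i-R_i\lambda_i\,dt).
$$
Write
$$\sum_iH_i\lambda_i=\sum_ip_i\{h(Y_i)-Q_th\}\lambda_i-(\bar h_t-Q_th)\sum_ip_i\lambda_i .$$
Then (A.3) and Cauchy–Schwarz give
$$E|T_1|\lesssim n^{-1/2},\qquad E|T_2|\lesssim\int_0^\tau\min[1,\{nG(t)\}^{-1/2}]\,dt\lesssim r_n. \tag{A.5}$$
Split $T_3$ at $\epsilon$. By (A.1) and (A.4), the part over $[0,\epsilon]$ has expected total variation $O(\epsilon)$. The remaining part has variance $O\{n^{-1}\int_\epsilon^\tau dt/G(t)\}$. Since $r_n\gtrsim n^{-1/2}$, this proves (ii).

**Step 5: the limit law.** Under (L), $G(t)\asymp t$, so the integral in (A.5) is $O(n^{-1/2})$. Take $\epsilon=n^{-1/2}$. Everything except the part of $T_3$ over $(\epsilon,\tau)$ is then $O_p(n^{-1/2})$.

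Put $v=\mu[\{h-\mu(h)\}^2\lambda_0]$ and
$$e_n(t)=E\Big|nt\sum_iH_i^2(t)\lambda_i(t)-v/g\Big| .$$
By (A.1) and (A.4), the variable inside is bounded in $L_2$, uniformly in $n$ and $t$.

Take any $t_n\to0$ with $t_n\ge\epsilon$. Then $m(t_n)/(nt_n)\to_pg$. Uniformly in $x\le t_n$, the law of $Y$ given $X=x$ and $R(t_n)=1$ tends to $\mu$ in total variation. Also, $w\to1$ and $\lambda\to\lambda_0$ at $\mu$-almost every $y$. By uniform integrability and Chebyshev's inequality, the risk set averages of $w$, $wh$ and $w^2h^j\lambda$ converge in probability to $1$, $\mu(h)$ and $\mu(h^j\lambda_0)$, for $j=0,1,2$. Hence $e_n(t_n)\to0$.

Thus $e_n\to0$ uniformly on $[\epsilon,1/\log n]$, and $e_n$ is bounded elsewhere. It follows that $\int_\epsilon^\tau e_n(t)\,dt/t=o(\log n)$. Since $\int_\epsilon^\tau dt/t\sim\frac12\log n$,
$$\frac n{\log n}\sum_i\int_\epsilon^\tau H_i^2\lambda_i\,dt\to_p\frac v{2g}.$$
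Moreover,
$$
\Big(\frac n{\log n}\Big)^2E\sum_i\int_\epsilon^\tau H_i^4\lambda_i\,dt\lesssim\Big(\frac n{\log n}\Big)^2\int_\epsilon^\tau\frac{dt}{(nt)^3}\lesssim(\log n)^{-2}. \tag{A.6}
$$
Now (R2) gives the normal limit. Joint convergence follows by the Cramér–Wold device, because (4) is linear in $h$ and different strata involve different participants.

Finally, (A.6) bounds the variance of $(n/\log n)\sum_i\int_\epsilon^\tau H_i^2(dN_i-R_i\lambda_i\,dt)$. Exits before $\epsilon$ contribute $O_p(1/n)$ to $\sum_iJ_i^2$. Together with Step 3, this shows that the variance estimator is consistent. ∎

### A.4 Proof of Theorem 2

Strata have separate parameters, so we work within one. We show that the moment conditions span the orthogonal complement of the nuisance tangent space, a strategy used in other models by Newey (2004).

**Step 1: paths.** Let $v(t,x,y)$ be bounded and uniformly Lipschitz in $t$. Multiply $P(X\in dx,Y\in dy,C\ge t)$ by $e^{\epsilon v(t,x,y)}/Ee^{\epsilon v(0,X,Y)}$. For small $|\epsilon|$ this defines a law with hazard $\lambda-\epsilon\partial_tv$. Its observed score is the centered version of $E(Tv\mid O)$, where
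$$Tv=v(C,X,Y)-I(C<\tau)\,\partial_tv(C,X,Y)/\lambda(C\mid X,Y).$$
If $v=v_1(t,x)+v_2(t,y)$ for $x\le\tau$, the path stays in the model and keeps $\theta$ fixed. We call such a $v$ a *nuisance direction*. The choice $v=xyI(x\le\tau)$ moves $\theta$ at unit speed, and we write $S_\theta$ for its score.

Put $\bar\psi=2E(\psi_\theta\mid O_1)$. The kernels are bounded and have mean zero throughout the model. Differentiating this identity shows that every nuisance score is orthogonal to $\mathcal K$, and that
$$E(\bar\psi S_\theta)=-E(\partial_\vartheta\psi_\vartheta)|_{\vartheta=\theta}. \tag{A.7}$$
For the converse, let $s\in L_2(P)$ be centered and orthogonal to $\mathcal K$. We approximate $s$ by nuisance scores.

**Step 2: uncensored observations.** For $x\le t\le\tau$, define $v(t,x,y)=E(s\mid X=x,Y=y,C\ge t)$. It is absolutely continuous in $t$, with $\partial_tv=\lambda(v-s)$, where $s$ is evaluated at $C=t$. Hence $s=Tv$ on $\{\Delta=1\}$.

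The hazard is bounded above and below. So is the density of $(X,Y)$ relative to $G\otimes\mu$ on $\{x\le\tau\}$. The two formulas linking $s$ and $v$ therefore give the norm equivalence
$$
E\{\Delta(Tv)^2\}\asymp\|v\|_*^2:=\iint_{x\le\tau}\Big\{v(\tau,x,y)^2+\int_x^\tau(\partial_tv)^2dt\Big\}G(dx)\mu(dy). \tag{A.8}
$$

By Proposition 2(i),
$$E(s\bar\psi)=2[E\{wR(t)\}]^2\,Q_t\big[v(t,X,Y)\{p(X)-Q_tp\}\{q(Y)-Q_tq\}\big]. \tag{A.9}$$
Under a product law, products of centered indicators span the orthogonal complement of the additive functions. Since (A.9) vanishes, $v(t,\cdot,\cdot)$ is additive on $\{x\le t\}$ at each enumerated $t$.

Put $v_1(t,x)=\int v(t,x,y)\mu(dy)$. Then $v_2=v-v_1$ is free of $x$ at these times. For almost every $x$, the map $t\mapsto v(t,x,\cdot)$ is continuous in $L_2(\mu)$, so the same holds at all times. Thus
$$v=v_1(t,x)+v_2(t,y),\qquad\|v\|_*^2=\|v_1\|_*^2+\|v_2\|_*^2 .$$

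Truncate the terminal values and time derivatives of $v_1$ and $v_2$ at $\pm M$. Set $\partial_tv_1=0$ for $t<x$, and integrate backward from $\tau$. Extended by zero for $x>\tau$, the sum is a nuisance direction $v_M$. Dominated convergence gives $\|v-v_M\|_*\to0$ as $M\to\infty$. By (A.8), $E(Tv_M\mid O)$ approximates $s$ on $\{\Delta=1\}$.

**Step 3: censored observations.** The assumptions bound $\pi=P(X>\tau\mid C,Y,\Delta=0)$ away from zero. For bounded $r(C,Y)$, put
$$v(t,x,y)=I(x>\tau)\,E(r/\pi\mid X=x,Y=y,C\ge t).$$
This is a nuisance direction, and $E(Tv\mid O)=(1-\Delta)r$. Adding such a direction to $v_M$ approximates $s$ on $\{\Delta=0\}$ and changes nothing on $\{\Delta=1\}$. Centering preserves the approximation because $Es=0$.

Hence $\mathcal K$ is the orthogonal complement of the nuisance tangent space among centered functions, and $S_{\rm eff}$ is the stated projection. Now apply (A.9) to $S_\theta$ at $t=\tau$. The function $xy$ is not additive under a product of nondegenerate laws, so $S_{\rm eff}\ne0$.

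**Step 4: the estimator.** Put
$$\bar\Psi=2E(\Psi_\theta\mid O_1),\quad\Omega=E\bar\Psi^{\otimes2},\quad\Gamma=E(\bar\Psi S_\theta),\quad\omega=(\Omega+k^{-1}\mathrm{Id})^{-1}\Gamma .$$
The vector $\omega$ minimizes $E(S_{\rm eff}-\omega^{\rm T}\bar\Psi)^2+|\omega|^2/k$. Comparison with any fixed finite combination shows that $\omega^{\rm T}\bar\Psi\to S_{\rm eff}$ in $L_2$. Consequently $\omega^{\rm T}\Gamma\to ES_{\rm eff}^2$.

The kernels and their first two derivatives are uniformly bounded near $\theta$. By (A.7), Theorem 1(i) and Chebyshev's inequality, $\hat\Gamma-\Gamma$ and $\hat\Omega-\Omega$ are $O_p(kn^{-1/2})$. The inverse defining $\omega$ has norm at most $k$, so $\hat\omega-\omega=O_p(k^Mn^{-1/2})$. Taylor expansion and (R1) now give
$$\hat\theta_{\rm eff}-\theta=\frac{n^{-1}\sum_i\omega^{\rm T}\bar\Psi(O_i)}{\omega^{\rm T}\Gamma}+O_p(k^M/n).$$
Since $k\le\log n$, the theorem follows. ∎

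### A.5 Proof of Theorem 3

#### A.5.1 Attainment

By a diagonal argument, it suffices to prove the normal limit under every sequence $P_n\in\mathcal U_{\eta_n}$ with $\eta_n\to0$. Such sequences approach $P$ in the sense of Section A.3. Theorem 1 gives $\tilde\xi-\xi_n=O_p(n^{-1/2}\log n)$, and Chebyshev's inequality gives $\tilde g_z\to_pg_z$.

Each outcome bin has conditional probability at least $e^{-Mk_n^2}=n^{-o(1)}$. In each bin, the exit count and the time at risk divided by $s_n$ are sums of independent variables in $[0,1]$, with means at least $n^{1/2-o(1)}$. By Chebyshev's inequality and a union bound, all these sums are within a factor $1+o_p(1)$ of their means, simultaneously.

The expected count divided by the expected time at risk is a weighted average of the hazard over the bin and over $x\le t\le s_n$. So, on events of probability tending to one, $\tilde\lambda_0$ is bounded below and converges almost everywhere to $\lambda_0$. On these events $\tilde h_z\to h_z^*$ almost everywhere under a common quadratic envelope, and $\tilde{\mathcal I}\to\mathcal I$.

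By construction, $\tilde\mu_z(\tilde h_z)=0$ and $\sum_z\tilde\mu_z(\tilde h_zu^{\rm T})=\tilde{\mathcal I}$. Expanding in the natural parameter gives
$$\sum_z\mu_{n,z}(\tilde h_z)=\tilde{\mathcal I}(\xi_n-\tilde\xi)+O_p(|\xi_n-\tilde\xi|^2).$$
Therefore
$$\hat\xi-\xi_n=\tilde{\mathcal I}^{-1}\sum_z\{\hat\mu_z(\tilde h_z)-\mu_{n,z}(\tilde h_z)\}+o_p(\delta_n).$$

Condition on the pilot and apply Section A.3. The sum, divided by $\delta_n$, has a normal limit with covariance $\sum_z\mu_z(h_z^{*\otimes2}\lambda_0)/(2g_z)=\mathcal I$. Since $\hat\theta-\theta_n=o_p(\delta_n)$, the delta method proves (i). ∎

#### A.5.2 Lemma for the Lower Bound

We will tilt the outcome law and let early exits undo the tilt. But $Y$ is recorded for everyone, so the tilt would be visible in its marginal law. The following lemma hides it by changing the law of $X$.

Put $y_n=(\log n)^{2/3}$. Choose an interval $I_0=[x_0,2x_0]$, with $x_0>0$, on which every $G_z$ has a density bounded below.

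**Lemma A.1.** *Under the assumptions of Theorem 3(ii), fix $z$ and a polynomial $\pi$ of degree at most two. There are functions $\phi_n$ supported on $I_0$ such that $\|\phi_n\|_\infty\le n^{o(1)}$ and, for large $n$,*
$$\sup_{|y|\le y_n}\big|\pi(y)+E\{\phi_n(X)\mid Y=y,Z=z\}\big|\le n^{-1}.$$

*Proof.* Let $X\le\bar x$. Put $f_y(x)=e^{\theta xy}$ and $\nu(dx)=G(dx)/\int e^{\theta xy'}\mu(dy')$. The law of $X$ given $Y=y$ is proportional to $f_y\,d\nu$. Since $\theta\ne0$, we can define
$$\Lambda f=\int\pi\Big(\theta^{-1}\frac d{dx}\Big)f\,d\nu .$$
This functional is bounded on $C^2[0,\bar x]$, and $\Lambda f_y=\pi(y)\nu(f_y)$.

Let $L_j$ be the orthonormal Legendre polynomials on $I_0$. Their three-term recurrence gives $\|L_j\|_{C^2[0,\bar x]}\le M^{j+1}$. With $k=\lceil\log n/(\log\log n)^{1/2}\rceil$, put
$$\phi_n(x)=-\frac{I(x\in I_0)}{(d\nu/dx)(x)}\sum_{j\le k}(\Lambda L_j)L_j(x).$$
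Then $\|\phi_n\|_\infty\le M^k=n^{o(1)}$. Also $\Lambda f+\nu(\phi_nf)=0$ for every polynomial $f$ of degree at most $k$.

For $|y|\le y_n$, the degree-$k$ Taylor polynomial of $f_y$ has $C^2$ error at most $e^{My_n}(My_n)^{k+1}/(k-1)!$, and $\nu(f_y)\ge e^{-My_n}$. The quantity to be bounded is $|\Lambda f_y+\nu(\phi_nf_y)|/\nu(f_y)$. It is at most
$$M^ke^{My_n}\frac{(My_n)^{k+1}}{(k-1)!}=\exp\big[-\{\tfrac13+o(1)\}k\log\log n\big]=o(n^{-1}).\qquad∎$$

#### A.5.3 Main Proof of the Lower Bound

**Step 1: the alternatives.** Fix $\kappa\in(0,1/4)$, and put $t_0=n^{-1/2+\kappa}$ and $t_1=n^{-\kappa}$. Let $\rho$ equal 0 before $t_0$, equal 1 after $t_1$, and equal $\log(t/t_0)/\log(t_1/t_0)$ in between.

Apply Lemma A.1 to each entry of $u(\cdot,z)-\bar u_z$ to obtain a vector $\phi_n(x,z)$. For fixed $\zeta$, define
$$v=\zeta^{\rm T}\{u(y,z)-\bar u_z+\phi_n(x,z)\},\qquad V=\delta_nv-\log Ee^{\delta_nv}.$$
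The event $\{|Y|>y_n\}$ has probability smaller than every power of $n$. The lemma therefore gives $Ev=O(n^{-1})$, and so $|\log Ee^{\delta_nv}|\le n^{-1+o(1)}$. Uniformly for $|y|\le y_n$,
$$|V|\le n^{-1/2+o(1)},\qquad|E(V\mid y,z)|\le n^{-1+o(1)}. \tag{A.10}$$

Let $V^*$ be $V$ with $y$ clipped to $[-y_n,y_n]$. Define $P_{n,\zeta}$ by multiplying the law of $(X,Y,Z)$ by $e^V$ and using the hazard $\lambda+\rho'(t)V^*$.

The change in the hazard has the additive form (1) and is at most $n^{-\kappa+o(1)}$, so the new hazard is nonnegative for large $n$. The outcome law is (3) with parameters $(\xi+\delta_n\zeta,\theta)$. The density ratio for $(X,Z)$ tends uniformly to 1, because $X$ is bounded. Hence $P_{n,\zeta}\in\mathcal U_\eta$ eventually, it satisfies (1) and (3) for all $x$, and $\delta_n^{-1}(\boldsymbol\beta_{n,\zeta}-\boldsymbol\beta)\to D\zeta$.

**Step 2: the likelihood ratio.** The likelihood ratio for $(X,Y,Z,C)$ is
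$$L^F=e^{V-\rho(C)V^*}\{1+\rho'(C)V^*/\lambda(C\mid X,Y,Z)\},$$
where the last factor is 1 when $C\notin[t_0,t_1]$. The observed ratio is $L=E(L^F\mid O)$.

On $\{|Y|>y_n\}$ we have $L^F\lesssim e^{M\delta_nY^2}$. This event contributes $o(1/n)$ to $E(L-1)^2$.

On $\{|Y|\le y_n\}$, $L^F$ equals 1 exactly if $C>t_1$. By (A.10),
$$L^F-1=\rho'(C)V/\lambda+I(C\le t_1)\,O(n^{-1/2+o(1)}). \tag{A.11}$$

Consider a censored observation with $C=t\in[t_0,t_1]$ and $|y|\le y_n$. Put $\chi=I(X>t)P(C\ge t\mid X,y,z)$. The conditional expectation of the leading term in (A.11) is
$$\rho'(t)\,\frac{E(V\chi\mid y,z)}{E(\lambda\chi\mid y,z)} .$$
By (C2) and (L),
$$E(1-\chi\mid y,z)\le Mte^{My_n}+Mt(1+y_n)^K\le t\,n^{o(1)} .$$
So the denominator is eventually at least $c/2$. By (A.10), the numerator is at most $n^{-1+o(1)}+t\,n^{-1/2+o(1)}$ in absolute value. Since $\rho'(t)\le1/t\le n^{1/2}$, the whole expression is $O(n^{-1/2+o(1)})$.

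For an uncensored observation with $C\le t_1$, we have $X<x_0$ for large $n$, so $\phi_n(X,Z)=0$. The normalizing constant in $V$ contributes $O(n^{-1/2+o(1)})$ to (A.11).

Combining these cases and using $P(C\le t_1)\lesssim n^{-\kappa}$, we obtain
$$
L-1=\zeta^{\rm T}S_n+\varepsilon_n,\qquad nE\varepsilon_n^2\to0,\qquad S_n=\delta_n\rho'(C)\,\Delta\,I(|Y|\le y_n)\,\frac{u(Y,Z)-\bar u_Z}{\lambda(C\mid X,Y,Z)} .
$$

**Step 3: local asymptotic normality.** By (L) and dominated convergence, uniformly for $t\le t_1$,
$$E\big\{I(X\le t\le C,\,|Y|\le y_n)\,(u-\bar u_Z)^{\otimes2}/\lambda(t\mid X,Y,Z)\big\}=t\{\mathcal I/2+o(1)\}.$$
Hence
$$
nES_n^{\otimes2}=\{\mathcal I/2+o(1)\}\log n\int_{t_0}^{t_1}\rho'(t)^2\,t\,dt=\{\mathcal I/2+o(1)\}\frac{\log n}{\log(t_1/t_0)}\to\mathcal J:=\frac{\mathcal I}{1-4\kappa}.
$$
Also $|S_n|\le n^{-\kappa+o(1)}$, and $n|ES_n|^2\le nE|S_n|^2\,P(C\le t_1)\to0$. Lindeberg's theorem gives
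$$\Xi_n=\sum_i(S_{ni}-ES_n)\to_d\text{Normal}(0,\mathcal J).$$

Since $EL=1$, we have $\sum_i(L_i-1)=\zeta^{\rm T}\Xi_n+o_p(1)$. The same bounds give $\max_i|L_i-1|\to_p0$ and $\sum_i(L_i-1)^2\to_p\zeta^{\rm T}\mathcal J\zeta$. Therefore
$$\sum_i\log L_i=\zeta^{\rm T}\Xi_n-\tfrac12\zeta^{\rm T}\mathcal J\zeta+o_p(1).$$
By (R3), the limiting risk is at least $E\,\ell[\text{Normal}\{0,(1-4\kappa)\Sigma\}]$. Letting $\kappa\downarrow0$ proves (ii). ∎
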